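# Ranking data with ordinal labels without monotonicity: how close to optimal can an ROC surface be?

Claude

*Autonomous unpublished manuscript*

**Abstract** In $K$-partite ranking, a scoring rule whose ROC surface dominates all the others exists only under a *monotone likelihood ratio* condition. This paper asks how close to dominance one can come when nothing is assumed. Let $\rho_K$ be the best factor such that, whatever the class distributions, a single scoring rule reaches every operating point of every other rule up to that factor. We show that $\rho_3=\rho_4=2$. This value is attained by a pairwise aggregation procedure which concatenates bipartite rankings, whereas the Kendall median can lose an unbounded factor. For general $K$, concatenation guarantees the factor $\lceil K/2\rceil$, but this is not the right order of magnitude. We prove that
$$c\,\frac{K}{\log K\,\log\log K}\;\le\;\rho_K\;\le\;(4+o(1))\,\frac{K}{\log K}.$$
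The upper bound comes from adding suitable noise to one well-chosen classifier. The lower bound holds for distributions on the real line.

**Keywords** $K$-partite ranking · Ordinal data · ROC surface · Monotone likelihood ratio · Pairwise aggregation · Simultaneous approximation

## 1 Introduction

A ranking is often built before its use is known. Patients are ordered by a severity score, and each hospital then sets its own cut-offs between the grades of the disease. Documents are ordered by relevance, and each application decides where one rating ends and the next begins. A good score should therefore remain good for every trade-off between the classes. The ROC surface (Scurfield 1996) displays the trade-offs that a score makes available.

With two classes, the Neyman–Pearson lemma shows that the likelihood ratio is optimal for all trade-offs at once. With more classes this is exceptional. Clémençon et al. (2013, Theorem 1) proved that a dominating ROC surface exists exactly when the likelihood ratios of consecutive classes order the input space in compatible ways; a related condition appears in Waegeman and De Baets (2011). Under this condition and a noise assumption, they also showed that a Kendall median of consistent bipartite rules is consistent. Subsequent work has kept the condition (Clémençon and Robbiano 2015), or has replaced the surface by a scalar pairwise risk (Uematsu and Lee 2015). A separate line of research studies the optimal surface traced by all classifiers, which need not come from a common score (He et al. 2006; Feng et al. 2026). To our knowledge, the worst-case gap between that surface and the surface of the best single score has not been investigated.

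We measure this gap by a multiplicative factor, the *ROC ratio*, which equals 1 exactly for a dominating rule. A score made of pure noise has ratio at most $K$, and the question is how much better one can always do. For three or four classes the answer is exactly 2, and bipartite ranking suffices to achieve it. For many classes the answer is $K/\log K$, up to a factor of order $\log\log K$. Thus one can always improve on the guarantee of pure noise by an unbounded factor, but in the worst case that factor is essentially logarithmic.

The search for one solution that is nearly optimal for many objectives is familiar in scheduling and resource allocation (Stein and Wein 1997; Goel and Meyerson 2006). Thresholding a score also resembles cutting a cake into contiguous pieces (Goldberg et al. 2020). There the arrangement of the cake along the line is given. Here it is the object to be chosen, and it must serve all feasible allocations.

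The paper is organized in the following way. Section 2 defines the ROC ratio. Pairwise aggregation is studied in Sect. 3, which settles the cases $K=3$ and $K=4$. The general upper and lower bounds are presented in Sects. 4 and 5. Appendix A shows that the results depend neither on randomization nor on irregular densities, and the remaining proofs are collected in Appendix B.

## 2 Approximately optimal scoring rules

### 2.1 Probabilistic setup and notations

Let $(X,Y)$ take values in $\mathbb R^d\times[K]$, where $[K]=\{1,\dots,K\}$. The distribution of $X$ given $Y=k$ is denoted by $F_k$. It has a density $f_k$, on which no assumption is made. We write $\mathbb P_k$ for probability given $Y=k$. Logarithms are natural unless a base is indicated.

A *scoring rule* $s$ is a real-valued measurable function of $X$ and, possibly, of an independent random variable. *Classifiers*, with values in $[K]$, may be randomized in the same way. Ties between scores are broken at random, which corresponds to the usual interpolation of ROC graphs. We therefore assume throughout that $s$ has no atom under any $\mathbb P_k$.

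**Definition 1** (ROC region and ROC body) The ROC region $\mathcal H_s$ of $s$ is the set of $h\in[0,1]^K$ for which there are thresholds $-\infty=t_0\le t_1\le\dots\le t_K=+\infty$ with
$$\mathbb P_k\{t_{k-1}<s\le t_k\}\ge h_k\qquad\text{for all }k\in[K].$$
The ROC body is $\mathcal H=\bigcup_s\mathcal H_s$.

The region $\mathcal H_s$ is the compact set lying under the ROC surface of $s$. A thresholded score is a classifier, and a classifier can be used as a score. Hence
$$\mathcal H=\big\{h\in[0,1]^K:\ \text{some classifier } g \text{ has } \mathbb P_k\{g=k\}\ge h_k \text{ for all } k\big\}.$$
This set is compact and convex, and it contains the unit coordinate vectors (see Feng et al. 2026, Proposition 2.12, from whom we borrow its name).

### 2.2 The ROC ratio

**Definition 2** (ROC ratio) The ROC ratio of a scoring rule is
$$\rho(s)=\inf\{R\ge1:\ h/R\in\mathcal H_s\text{ for all }h\in\mathcal H\}.$$
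We set $\rho_K=\sup_{F_1,\dots,F_K}\ \inf_s\rho(s)$.

By compactness, the infimum defining $\rho(s)$ is attained when it is finite. In particular, $\rho(s)=1$ means that the ROC surface of $s$ dominates all the others.

The ratio has a direct operational meaning. Consider any nondecreasing, positively homogeneous function of the $K$ true class rates, such as a weighted accuracy, the smallest rate or the geometric mean. By adjusting only the thresholds of $s$, one obtains at least a fraction $1/\rho(s)$ of the best value achievable by any classifier.

Two elementary facts will be used. First, a score independent of $X$ has ROC region $\{h\ge0:\sum_kh_k\le1\}$, so that $\rho_K\le K$. Second, $\rho_K$ is nondecreasing in $K$, since one may append a class and consider only the vectors whose last coordinate is zero.

*Example 1* Let $K=3$ and $f_1=f_3$, and let $f_2$ have a support disjoint from theirs. Both $(1,1,0)$ and $(0,1,1)$ belong to $\mathcal H$. Suppose that $\rho(s)<2$. The first vector gives a threshold $t$ with
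$$\mathbb P_1\{s\le t\}>\tfrac12>\mathbb P_2\{s\le t\}.$$
The second gives a threshold $t'$ with
$$\mathbb P_1\{s\le t'\}=\mathbb P_3\{s\le t'\}<\tfrac12<\mathbb P_2\{s\le t'\}.$$
Class 1 forces $t'<t$ and class 2 forces $t<t'$. This contradiction shows that $\rho_3\ge2$.

## 3 Pairwise aggregation: the case of three or four classes

### 3.1 Median scoring rules

It is natural to build a $K$-partite rule from bipartite ones (Fürnkranz et al. 2009). Let $s_k^*$ order the observations according to $f_{k+1}/(f_k+f_{k+1})$, with $0/0=0$. A *median scoring rule*, in the sense of Clémençon et al. (2013), maximizes $\sum_{k<K}\tau(s,s_k^*)$, here over all functions $s$ of $X$. The Kendall coefficient $\tau$ is the probability that two rules order two independent observations in the same way, with weight $1/2$ for pairs tied by just one of the rules.

Medians are optimal under likelihood ratio monotonicity. Outside that setting, they carry no guarantee in terms of ROC ratio.

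**Proposition 1** *Let $K=4$, $\mu>0$, $F_1=F_3=\mathcal N(-\mu,1)$ and $F_2=F_4=\mathcal N(\mu,1)$. Every median scoring rule $\bar s$ satisfies $\rho(\bar s)\ge e^{\mu^2/2}/\sqrt2$.*

### 3.2 Aggregation by concatenation

In this example, the pair $(2,3)$ is outvoted by the other two pairs and receives almost nothing. The following procedure reserves a share of the population for each of $J=\lceil K/2\rceil$ disjoint pairs.

> **Concatenation for $K$-partite ranking**
>
> **Input.** The rules $s^*_1,s^*_3,\dots,s^*_{2J-1}$, rescaled to take values in $(0,1)$. If $K$ is odd, $s_K^*$ is uniform noise.
>
> 1. Draw $j$ uniformly in $[J]$, independently of $X$.
> 2. Score the observation with the rule of the pair $(2j-1,2j)$.
>
> **Output.** The score $j+s^*_{2j-1}(X)$.

**Theorem 1** *For all class distributions, the concatenated rule has ROC ratio at most $\lceil K/2\rceil$. Consequently $\rho_2=1$ and $\rho_3=\rho_4=2$.*

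These values might suggest that $\rho_K=\lceil K/2\rceil$ for all $K$. The next section shows that $\rho_K/K$ in fact tends to zero.

## 4 Beyond pairwise aggregation

### 4.1 Splitting the classes

The construction divides the classes into two kinds. Those of the first kind can all be recognized at rate $\theta$ by one classifier. Those of the second kind compete with each other so much that any operating point favors only a few of them. The next result provides a value of $\theta$ at which this division is efficient.

**Proposition 2** *Let $0<\theta_0<\theta_1\le1$ and $\Delta=K/\log(\theta_1/\theta_0)$. There exist $\theta\in[\theta_0,\theta_1]$, a set $A\subset[K]$, a classifier $g$ and numbers $\delta_k\in(0,1)$, $k\notin A$, such that*:

1. $\mathbb P_k\{g=k\}\ge\theta$ *for all* $k\in A$;
2. $\sum_{k\notin A}\delta_k\le2\Delta$;
3. $\sum_{k\notin A}h_k/\delta_k\le2\theta\Delta$ *for all* $h\in\mathcal H$.

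The proof maximizes a concave utility over $\mathcal H$ and reads prices off the optimality condition, an idea that goes back to Eisenberg and Gale (1959). The logarithm comes from averaging over the level at which the utility is truncated.

### 4.2 A randomly shifted classifier

By statement 3, every $h\in\mathcal H$ has $h_k>\delta_k$ for at most $W=\lfloor2\theta\Delta\rfloor$ classes outside $A$. Each such class will push the later thresholds up by one unit. It is therefore enough to make the classifier $g$ available at $W+1$ offsets.

> **Random shifting for $K$-partite ranking**
>
> **Input.** The objects of Proposition 2. Set
> $$b_k=\sum_{j\le k,\ j\notin A}\delta_j,\qquad\Lambda=b_K+W,\qquad R=\Lambda+\frac{W+1}{\theta}.$$
>
> 1. With probability $\Lambda/R$, draw a value uniformly in $[0,\Lambda]$.
> 2. Otherwise, draw $\xi$ uniformly in $\{0,\dots,W\}$ and take the value $b_{g(X)}+\xi$.
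>
> **Output.** This value, with ties ordered by $g(X)$ and then at random.

Ties occur at finitely many values only. Inserting a gap at each of them turns this ordering into a real-valued scoring rule.

**Theorem 2** (Upper bound) *The randomly shifted classifier has ROC ratio at most $(4+2\theta_1)\Delta+1/\theta_0$. In particular, $\rho_K\le13K/\log K$ for all $K\ge2$, and*
$$\rho_K\le(4+o(1))\,\frac K{\log K}\qquad\text{as }K\to\infty.$$

## 5 Limits of scoring rules

### 5.1 Main result

We now show that no scoring rule, however it is obtained, can offer a much better guarantee.

**Theorem 3** (Lower bound) *There is an absolute constant $c>0$ with the following property. For every $K\ge3$, there are class distributions on $[0,1]$ for which every scoring rule satisfies*
$$\rho(s)\ge c\,\frac{K}{\log K\,\log\log K}.$$

The proof uses classes whose supports have many different sizes, so that every choice of $\theta$ in Sect. 4 meets an obstacle. Let $L$ be a large integer, and set
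$$n=2^L,\qquad B=\lceil16\log_2(20L^9)\rceil,\qquad K=nLB.$$
Divide the labels into $n$ consecutive *columns*, and each column into $L$ *groups* of $B$ classes. Group $(i,l)$ is the $l$-th group of column $i$, and $l$ is its *level*. This group has *weight* $2^{-l}$, and each class $k$ in it is also given the weight $w_k=2^{-l}$. For a set of groups, or a set of classes, $w(\cdot)$ denotes the sum of the weights of its elements. We shall arrange that
$$\tfrac12\mathbf 1_D\in\mathcal H\quad\text{for every set }D\text{ of classes with }w(D)\le1.\tag{1}$$

### 5.2 From scoring rules to sweeps

**Definition 3** (Sweep) A sweep is a sequence $\gamma_0\le\gamma_1\le\dots\le\gamma_T$ of nonincreasing functions from $\{0,\dots,n\}$ to $[0,1]$, with $T\ge(n-3)/5$ and
$$3\le\sum_{i=1}^n\big(\gamma_t(i)-\gamma_{t-1}(i)\big)\le5\qquad\text{for all }t\in[T].$$
Its $t$-th *active set* is the set of groups
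$$S_t=\big\{(i,l)\in[n]\times[L]:\ 2^{-l}<\gamma_t(i)-\gamma_{t-1}(i-1)\le2^{1-l}\big\}.$$

The first step converts the many choices of thresholds that a good rule must allow into constraints on fixed, disjoint intervals of scores.

**Proposition 3** *Suppose that (1) holds and that $\rho(s)\le R<\infty$. There are a sweep and points $z_0<\dots<z_T$ such that, for every $t\in[T]$ and every class $k$ belonging to a group of $S_t$,*
$$\mathbb P_k\{z_{t-1}<s\le z_t\}\ge\frac1{2R}.$$

These constraints would be cheap to meet if the active classes overlapped heavily, because the same observations could then serve many of them. Some overlap is unavoidable: the supports constructed below have total length of order $nB$, all inside $[0,1]$. The second step shows that no sweep can exploit it, even one chosen with full knowledge of the distributions.

**Proposition 4** *For all large $L$, there are sets $\mathcal X_k\subset[0,1)$ of length $|\mathcal X_k|=2^{-8}w_k$ with the following properties.*

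1. *The uniform distributions on the sets $\mathcal X_k$ satisfy (1).*
2. *For every sweep, there are sets $D_1,\dots,D_T$ of classes, with $D_t$ taken from the groups of $S_t$, such that*
$$\sum_{k\in D_t}\mathbf 1_{\mathcal X_k}\le B\quad\text{for all }t,\qquad\sum_{t=1}^T\sum_{k\in D_t}|\mathcal X_k|\ge\frac{Bn}{50000}.$$

*Discussion* The factor $L$ in $K=nLB$ counts the scales, and it corresponds to the logarithm gained in Theorem 2. The factor $B$, of order $\log\log K$, absorbs accidental overlaps between the supports. It is the only nonconstant loss between the two bounds.

## 6 Conclusion

Likelihood ratio monotonicity characterizes the situations in which one score is optimal for every trade-off between ordinal classes. We have quantified what remains of this property for arbitrary distributions. With three or four classes, half of every feasible operating point can be secured by a single ranking built from bipartite solutions, and this is best possible. With $K$ classes, the fraction that can be secured is $(\log K)^{1+o(1)}/K$.

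Some questions are left open. We have not removed the factor $\log\log K$ between Theorems 2 and 3, and the exact value of $\rho_K$ is unknown for $K\ge5$. All the results concern known distributions in the worst case. In particular, the two procedures are designed for their guarantees, and they need not be the best choice for a given distribution.

## Appendix A: Properties of the ROC ratio

**Proposition 5** *Let $\varepsilon\in(0,1)$.*

1. Deterministic rules. *If $\rho(s)\le R<\infty$, there is a deterministic scoring function with finitely many values whose thresholdings reach $(1-\varepsilon)h/R$ for every $h\in\mathcal H$, without any tie-breaking.*
2. Smooth densities. *The value of $\rho_K$ is unchanged if the densities are required to be smooth and everywhere positive.*

*Proof* 1. Partition the score axis into finitely many successive intervals $I_1,I_2,\dots$, each of probability at most $\varepsilon/(KR)$ under every class. The theorem of Dvoretzky et al. (1951) states that, for finitely many atomless probability measures, any randomized finite partition can be replaced by a deterministic one whose cells have the same probabilities under each measure. It gives a function $s'$ with $\mathbb P_k\{s'=j\}=\mathbb P_k\{s\in I_j\}$ for all $j,k$.

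For $h\in\mathcal H$, the vector $h'=(1-\varepsilon)h+(\varepsilon/K)\mathbf 1$ lies in $\mathcal H$. Take thresholds for $s$ that reach $h'/R$, and round them up to endpoints of the intervals. Each rate drops by at most $\varepsilon/(KR)$, and the resulting rates are those of a thresholding of $s'$.

2. Choose $F_k'$ with a smooth positive density, within $\zeta=\varepsilon/(2K^2)$ of $F_k$ in total variation. Let $s$ have ratio $R\le K$ for $(F_k')$, and let $h$ lie in the ROC body of $(F_k)$. Mixing a classifier that reaches $h$ with a uniform guess gives rates at least $(1-\varepsilon)h_k-\zeta+\varepsilon/K$ under $(F_k')$. Hence $s$ can be thresholded so that its rates under $(F_k)$ are at least
$$\frac{(1-\varepsilon)h_k}R+\frac{\varepsilon}{KR}-2\zeta\ge\frac{(1-\varepsilon)h_k}R.$$
Its ratio for $(F_k)$ is thus at most $R/(1-\varepsilon)$, and $\varepsilon$ is arbitrary. □

## Appendix B: Technical proofs

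### B.1 Proof of Proposition 1

We may take $s_1^*(x)=s_3^*(x)=x$ and $s_2^*(x)=-x$. Since $\tau(s,s_1^*)+\tau(s,s_2^*)=1$, the criterion equals $1+\tau(s,s_1^*)$. A median therefore orders almost every pair of observations as $x$ does.

Let $X_2\sim F_2$ and $X_3\sim F_3$ be independent. For $h\in\mathcal H_{\bar s}$,
$$h_2h_3\le\mathbb P\{\bar s(X_2)<\bar s(X_3)\}=\mathbb P\{X_2<X_3\}\le\tfrac12e^{-\mu^2}.$$
As $(0,\frac12,\frac12,0)\in\mathcal H$, we obtain $1/(4\rho(\bar s)^2)\le e^{-\mu^2}/2$. □

### B.2 Proof of Theorem 1

Let $h\in\mathcal H$ be reached by a classifier $g$, and let $2j\le K$. The event $\{g=2j\}$ is a test of $F_{2j-1}$ against $F_{2j}$, with level at most $1-h_{2j-1}$ and power at least $h_{2j}$. By the Neyman–Pearson lemma, there is $c_j\in[0,1]$ with
$$\mathbb P_{2j-1}\{s^*_{2j-1}\le c_j\}\ge h_{2j-1},\qquad\mathbb P_{2j}\{s^*_{2j-1}>c_j\}\ge h_{2j}.$$
Assign the scores in $(j,j+c_j]$ to class $2j-1$ and those in $(j+c_j,j+1]$ to class $2j$. If $K$ is odd, assign $(J,J+1]$ to class $K$. Every class $k$ then has rate at least $h_k/J$.

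Together with Example 1 and the monotonicity of $\rho_K$, this gives $2\le\rho_3\le\rho_4\le2$. □

### B.3 Proof of Proposition 2

Set $\psi(x)=\min(\sqrt x,1)$ and
$$G(r)=\max_{u\in\mathcal H}\sum_{k=1}^K\psi(e^ru_k).$$
The function $G$ is nondecreasing, with values in $[0,K]$. It is therefore differentiable almost everywhere, and its derivative has integral at most $K$. Hence there is $r\in[-\log\theta_1,-\log\theta_0]$ with $G'(r)\le\Delta$.

Let $\theta=e^{-r}$, let $u$ attain the maximum at $r$, and let $g$ be a classifier that reaches $u$. Define $A=\{k:u_k\ge\theta\}$, and $\delta_k=\sqrt{u_k/\theta}$ for $k\notin A$. Statement 1 holds by construction.

For $h\in\mathcal H$ and $\eta>0$, the vector $(u+\eta h)/(1+\eta)$ lies in $\mathcal H$. Consequently
$$G\big(r+\log(1+\eta)\big)-G(r)\ge\sum_{k\notin A}\left[\psi\Big(\frac{u_k+\eta h_k}\theta\Big)-\psi\Big(\frac{u_k}\theta\Big)\right].$$
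Divide by $\eta$ and let $\eta\to0$. The left side tends to the finite number $G'(r)$. Taking a unit coordinate vector for $h$ shows that $u_k>0$ for every $k\notin A$. For general $h$, we then get
$$\Delta\ge\sum_{k\notin A}\frac{h_k}{2\theta\delta_k}.$$
This is statement 3, and the choice $h=u$ gives statement 2. □

### B.4 Proof of Theorem 2

Fix $h\in\mathcal H$. Let $n_k$ be the number of classes $j\le k$ outside $A$ with $h_j>\delta_j$. Statement 3 of Proposition 2 gives $n_K\le W$. The points $y_0=0$ and $y_k=b_k+n_k$ thus form a nondecreasing sequence in $[0,\Lambda]$.

If $k\notin A$, assign to class $k$ the values in the open interval $(y_{k-1},y_k)$. Its length is $\delta_k$ when $h_k\le\delta_k$, and $\delta_k+1$ otherwise, so it is at least $h_k$. Step 1 of the procedure alone gives this interval probability at least $h_k/R$.

If $k\in A$, then $y_k=y_{k-1}$. Assign to class $k$ the observations with value $y_k$ and $g(X)=k$. Step 2, with $\xi=n_k$, gives this event a $\mathbb P_k$-probability of at least
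$$\frac{W+1}{\theta R}\cdot\frac1{W+1}\cdot\theta=\frac1R\ge\frac{h_k}R.$$

By the tie-breaking rule, these $K$ events occupy successive intervals of the ranking. Hence $h/R\in\mathcal H_s$. Moreover,
$$R=b_K+W+\frac{W+1}{\theta}\le2\Delta+2\theta\Delta+2\Delta+\frac1\theta,$$
which proves the first assertion.

With $\theta_0=K^{-1/2}$ and $\theta_1=1$, the bound is $12K/\log K+\sqrt K\le13K/\log K$. With $\theta_0=(\log K)^2/K$ and $\theta_1=1/\log K$, for large $K$, it is $(4+o(1))K/\log K$. □

### B.5 Proof of Proposition 3

After an increasing transform, $s$ takes values in $[0,1]$. Let $\nu_k$ be $2R$ times its distribution under $\mathbb P_k$.

Consider a set $D$ of classes with $w(D)\le1$. Start at $0$ and go through the classes $k\in D$ in increasing order of label. For each of them, move to the right until a $\nu_k$-mass of 1 has been covered. Call the final position $r(D)$, with $r(\emptyset)=0$.

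This procedure is well defined, and $r(D)\le1$. Indeed, by (1) there are ordered thresholds in $[0,1]$ with $\nu_k((t_{k-1},t_k])\ge1$ for all $k\in D$. By induction, the position after class $k$ is at most $t_k$.

For $z\in[0,2]$ and $0\le i\le n$, define
$$\gamma(z,i)=\min\Big(\{1\}\cup\big\{w(D):\ D\text{ lies in the first }i\text{ columns},\ w(D)\le1,\ r(D)\ge z\big\}\Big).$$
This quantity is nondecreasing in $z$ and nonincreasing in $i$. It equals 0 at $z=0$ and 1 at $z=2$. We claim that, for $z<z'$ and any class $k$ in column $i$,
$$\nu_k((z,z'])<1\quad\Longrightarrow\quad\gamma(z',i)\le\gamma(z,i-1)+w_k.\tag{2}$$
This is obvious if $\gamma(z,i-1)+w_k\ge1$. Otherwise, let $D$ attain $\gamma(z,i-1)$. Then $w(D\cup\{k\})<1$. The move for class $k$ starts at or after $z$, so it ends after $z'$. This proves (2).

Let $\Gamma(z)=\sum_{i=1}^n\gamma(z,i)$, which increases from 0 to $n$. Cut $[0,2]$ into finitely many intervals, each of mass less than 1 for every $\nu_k$. On such an interval $(z,z']$, apply (2) to a class of level $L$ in each column. This gives
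$$\Gamma(z')-\Gamma(z)\le\sum_{i=1}^n\Big(\gamma(z,i-1)-\gamma(z,i)+\frac1n\Big)\le2.$$
Now merge successive intervals until the increase of $\Gamma$ first reaches 3, and repeat. We obtain $0=z_0<\dots<z_T$ with increases in $[3,5]$ and a remainder smaller than 3. Thus $T\ge(n-3)/5$, and the functions $\gamma_t=\gamma(z_t,\cdot)$ form a sweep.

If class $k$ belongs to a group $(i,l)\in S_t$, then $\gamma_t(i)>\gamma_{t-1}(i-1)+w_k$. By (2), $\nu_k((z_{t-1},z_t])\ge1$, as required. □

### B.6 Proof of Proposition 4

Divide $[0,1)$ into $m=2L$ equal segments. For a class $k$ of level $l$, divide each segment into $2^{l+8}$ equal half-open intervals and choose one of them uniformly at random. The $m$ chosen intervals are the *components* of $k$, and $\mathcal X_k$ is their union. All choices are independent, and $F_k$ is uniform on $\mathcal X_k$.

We reveal the classes group by group, in a fixed order of nondecreasing level. In this proof, "earlier" refers to that order and not to the labels. A new component is either contained in a given earlier component or disjoint from it.

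The first lemma is a weighted version of the classical expansion argument for random bipartite graphs (Pinsker 1973).

**Lemma 1** *For large $L$, property (1) holds with probability at least $6/7$.*

*Proof* Fix $D$ with $w(D)\le1$. Call a component of a class of $D$ *covered* if it is contained in a component of an earlier class of $D$. Given all previous choices, this has probability at most $2^{-8}$. The probability that at least $m|D|/4$ components are covered is therefore at most
$$2^{m|D|}\,2^{-8m|D|/4}=2^{-m|D|}.$$
For large $L$ we have $2^m\ge8K$, so the sum of these bounds over nonempty $D$ is at most $\sum_{j\ge1}8^{-j}=1/7$. Assume from now on that none of these events occurs.

Apply this to the classes of $D$ of level at most $l$, a set denoted by $D_{\le l}$. At most $m|D_{\le l}|/4$ components of level $l$ are covered, and each has length $2^{-l-8}/m$. The covered components thus have total length at most
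$$\frac14\sum_l2^{-l-8}|D_{\le l}|\le\frac12\sum_{k\in D}|\mathcal X_k|.$$
The other components are pairwise disjoint. Hence $|\bigcup_{k\in D}\mathcal X_k|\ge\frac12\sum_{k\in D}|\mathcal X_k|$, and the same holds for every subset of $D$.

This is Hall's condition. By the max-flow min-cut theorem, applied to the cells generated by the sets $\mathcal X_k$, one can allot to each $k\in D$ half of $\mathcal X_k$, with the allotted parts disjoint. This gives a classifier reaching $\frac12\mathbf 1_D$. □

We next select classes with small overlap. The selection uses an exponential potential, as in online admission control (Awerbuch et al. 1993).

Call a set $S$ of groups *light* if $w(S)\le5$. Go through the classes of $S$ in the order of revelation. At each stage, let $N(x)$ be the number of classes accepted so far whose support contains $x$, and let $\Psi=\int_0^12^{N(x)}\,dx$. *Accept* the next class $k$ if
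$$\int2^{N}\,dF_k\le16\,\Psi,$$
and reject it otherwise. A group of $S$ is *bad for $S$* if at least half of its classes are rejected.

**Lemma 2** *Let $S$ be light. No point belongs to the supports of more than $B$ accepted classes. Moreover, for fixed $S$ and conditionally on all earlier groups, a given group of $S$ is bad for $S$ with probability at most $2^{-B}$.*

*Proof* Accepting $k$ increases $\Psi$ by $|\mathcal X_k|\int2^NdF_k\le16|\mathcal X_k|\Psi$. The supports of the classes of $S$ have total length at most $5B/256$. Hence $\Psi\le e^{5B/16}\le2^{B/2}$ throughout.

When $k$ is examined, $N$ is constant on each of its $m$ components. If $k$ is accepted, then $2^N\le16m\Psi$ on $\mathcal X_k$ just before acceptance. Just afterwards, $2^N\le32m\,2^{B/2}\le2^B$ there. This proves the first assertion.

The random measure $F_k$ is independent of the past, and its mean is Lebesgue measure on $[0,1)$. By Markov's inequality, $k$ is rejected with conditional probability at most $1/16$. At least half of a group is then rejected with conditional probability at most $2^B16^{-B/2}=2^{-B}$. □

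There are too many sweeps for a direct union bound. We use instead the fact that, over a short stretch of a sweep, the active columns lie in few intervals. Set $Q=L^4$. For an integer $v\ge1$, call a set $C\subset[n]$ *$v$-simple* if it is a union of at most $v$ intervals of integers and $|C|\le5Qv$.

**Lemma 3** *For large $L$, the following holds with probability at least $1/2$. For every $v$, every $v$-simple $C$ and all light sets $S_1,\dots,S_Q\subset C\times[L]$, there is a set $E$ of at most $2vL$ groups such that, for each $t$, at most $|S_t|/8$ groups outside $E$ are bad for $S_t$.*

*Proof* Put $\sigma=\sum_t|S_t|$, and let $b$ be the number of distinct groups that are bad for at least one $S_t$. We first show that, with probability at least $1/2$, all such families satisfy
$$b\le\sigma/16+vL.\tag{3}$$

Fix $v$ and $\sigma$. There are at most $n^{2v}$ choices of $C$. The family is a subset of size $\sigma$ of $[Q]\times C\times[L]$. That set has at most $Mv$ elements, where $M=5L^9$, so the number of families is at most $(Mv)^\sigma/\sigma!\le M^\sigma e^v$.

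If (3) fails, one can mark more than $\sigma/16+vL$ pairs $(t,a)$, with distinct groups $a$, such that $a$ is bad for $S_t$. There are at most $2^\sigma$ markings. Whether a group is bad depends only on that group and the earlier ones. By Lemma 2 and successive conditioning, a given marking has this property with probability at most $2^{-B(\sigma/16+vL)}$. Since $2^{B/16}\ge4M$, the total probability of failure is at most
$$\sum_{v\ge1}\big(e\,2^{(2-B)L}\big)^v\ \sum_{\sigma\ge0}\big(2M2^{-B/16}\big)^\sigma\le\frac12.$$

Assume that (3) holds for all families. Start with $E=\emptyset$ and go through $t=1,\dots,Q$. If more than $|S_t|/8$ groups outside $E$ are bad for $S_t$, select $t$ and add these groups to $E$. At the end, each $S_t$ has at most $|S_t|/8$ bad groups outside $E$.

Let $\sigma'$ be the total size of the selected sets, so that $\sigma'\le8|E|$. Apply (3) to the family in which the unselected sets are replaced by $\emptyset$. This yields $|E|\le\sigma'/16+vL\le|E|/2+vL$, and so $|E|\le2vL$. □

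Fix a realization for which the conclusions of Lemmas 1 and 3 both hold. It remains to prove statement 2 for an arbitrary sweep.

*Step 1: the weight of the active sets.* Put $x_{t,i}=(\gamma_t(i)-\gamma_{t-1}(i-1))_+$. Since $\gamma_{t-1}$ is nonincreasing and drops by at most 1 in total,
$$x_{t,i}\le\gamma_t(i)-\gamma_{t-1}(i),\qquad2\le\sum_{i=1}^nx_{t,i}\le5.\tag{4}$$
The terms with $x_{t,i}\le1/n$ contribute at most 1 to this sum. Every other term gives exactly one group of $S_t$, whose weight lies in $[x_{t,i}/2,x_{t,i})$. Hence $1/2\le w(S_t)\le5$.

*Step 2: windows.* For large $L$, the set $[T]$ contains at least $n/(6Q)$ disjoint windows of $Q$ consecutive indices. Fix one of them, $\{t_0+1,\dots,t_0+Q\}$. The *multiplicity* of a group is the number of sets $S_t$ in the window that contain it.

Every positive multiplicity lies in one of the four ranges $[\kappa,\kappa L]$ with $\kappa\in\{1,L,L^2,L^3\}$. Let $S_t'\subset S_t$ consist of the groups whose multiplicity lies in the range given by $\kappa$. By Step 1, we can choose $\kappa$ so that
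$$\omega:=\sum_tw(S_t')\ge Q/8.$$
Here and in the next two steps, $t$ runs over the window. Let $\sigma_l$ count the pairs $(t,a)$ with $a\in S_t'$ of level $l$, and let $\beta_l$ count those for which $a$ is bad for $S_t'$. Note that $\omega=\sum_l2^{-l}\sigma_l$.

*Step 3: the relevant columns lie in a simple set.* Fix $l$ with $\sigma_l>0$, and write $\gamma^-=\gamma_{t_0}$ and $\gamma^+=\gamma_{t_0+Q}$. Suppose that a group $(i,l')$ with $l'\le l$ belongs to some $S_t'$. It has multiplicity at least $\kappa$, so summing (4) over the window gives
$$\gamma^+(i)-\gamma^-(i)>\kappa2^{-l}.$$
In particular $\kappa<2^l$. Put $v=\lceil2^{l+1}/\kappa\rceil\le3\cdot2^l/\kappa$. The interval $[\gamma^-(i),\gamma^+(i)]$ has length at least $2/v$, so $i$ belongs to
$$C=\bigcup_{j=1}^v\Big\{i\in[n]:\ \gamma^-(i)\le\frac{j-1}v,\ \ \gamma^+(i)\ge\frac jv\Big\}.$$
Each set in this union is an interval, because $\gamma^-$ and $\gamma^+$ are monotone. Moreover, $\gamma^+-\gamma^-\ge1/v$ on $C$, while $\sum_{i=1}^n(\gamma^+(i)-\gamma^-(i))\le5Q$. Thus $|C|\le5Qv$, and $C$ is $v$-simple.

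*Step 4: at most half of the weight is bad.* Remove from each $S_t'$ the groups of level greater than $l$. This does not change which of the remaining groups are bad, since they are revealed first. Lemma 3 applies to the truncated sets, and each group of $E$ occurs in at most $\kappa L$ of them. Therefore
$$\beta_l\le\frac18\sum_{l'\le l}\sigma_{l'}+2vL\cdot\kappa L\le\frac18\sum_{l'\le l}\sigma_{l'}+6L^22^l.$$
The resulting bound is trivial when $\sigma_l=0$. Multiplying by $2^{-l}$ and summing over $l$, we obtain
$$\sum_l2^{-l}\beta_l\le\frac\omega4+6L^3\le\frac\omega2$$
as soon as $L\ge192$, because $\omega\ge L^4/8$. The pairs $(t,a)$ that are not bad thus have total weight at least $Q/16$.

*Step 5: conclusion.* Let $D_t$ be the set of classes accepted for $S_t'$, and let $D_t=\emptyset$ outside the windows. The bound on the overlap follows from Lemma 2. A group of level $l$ that is not bad has more than $B/2$ accepted classes, whose supports have total length at least $2^{-l}B/512$. Summing over the windows,
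$$\sum_t\sum_{k\in D_t}|\mathcal X_k|\ge\frac n{6Q}\cdot\frac Q{16}\cdot\frac B{512}\ge\frac{Bn}{50000}.\qquad\square$$

### B.7 Proof of Theorem 3

First let $K=nLB$ with $L$ large, and take the distributions of Proposition 4. Let $\rho(s)\le R<\infty$. Take the sweep given by Proposition 3 and the corresponding sets $D_t$. Define
$$\varphi_t(x)=\mathbb P\{z_{t-1}<s\le z_t\mid X=x\},$$
so that $\sum_t\varphi_t\le1$. For $k\in D_t$, Proposition 3 gives $|\mathcal X_k|\le2R\int_{\mathcal X_k}\varphi_t$. Hence
$$\frac{Bn}{50000}\le2R\sum_t\int_0^1\varphi_t\sum_{k\in D_t}\mathbf 1_{\mathcal X_k}\le2RB.$$
It follows that $R\ge10^{-5}n=10^{-5}K/(LB)$. Since $L\le\log_2K$ and $B=O(\log L)$, this is the desired bound.

For large $L$, two successive numbers of the form $nLB$ differ by a factor of at most 3. Appending classes therefore extends the bound to all large $K$. The remaining values of $K$ are covered by decreasing $c$, since $\rho(s)\ge1$. □

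## References

Awerbuch, B., Azar, Y., & Plotkin, S. (1993). Throughput-competitive on-line routing. In *Proceedings of the 34th annual symposium on foundations of computer science* (pp. 32–40).

Clémençon, S., & Robbiano, S. (2015). The TreeRank Tournament algorithm for multipartite ranking. *Journal of Nonparametric Statistics*, *27*, 107–126.

Clémençon, S., Robbiano, S., & Vayatis, N. (2013). Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning*, *91*, 67–104.

Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, *1*, 59–74.

Eisenberg, E., & Gale, D. (1959). Consensus of subjective probabilities: the pari-mutuel method. *The Annals of Mathematical Statistics*, *30*, 165–168.

Feng, K., Hong, H., Li, J., & Wei, W. (2026). Optimal allocation and volume under surface. arXiv:2609.38875.

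Fürnkranz, J., Hüllermeier, E., & Vanderlooy, S. (2009). Binary decomposition methods for multipartite ranking. In *Proceedings of ECML PKDD 2009, Part I* (pp. 359–374).

Goel, A., & Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, *44*, 301–323.

Goldberg, P. W., Hollender, A., & Suksompong, W. (2020). Contiguous cake cutting: hardness results and approximation algorithms. *Journal of Artificial Intelligence Research*, *69*, 109–141.

He, X., Metz, C. E., Tsui, B. M. W., Links, J. M., & Frey, E. C. (2006). Three-class ROC analysis: a decision theoretic approach under the ideal observer framework. *IEEE Transactions on Medical Imaging*, *25*, 571–581.

Pinsker, M. S. (1973). On the complexity of a concentrator. In *Proceedings of the 7th international teletraffic conference*.

Scurfield, B. (1996). Multiple-event forced-choice tasks in the theory of signal detectability. *Journal of Mathematical Psychology*, *40*, 253–269.

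Stein, C., & Wein, J. (1997). On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters*, *21*, 115–122.

Uematsu, K., & Lee, Y. (2015). Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *37*, 1080–1094.

Waegeman, W., & De Baets, B. (2011). On the ERA ranking representability of pairwise bipartite ranking functions. *Artificial Intelligence*, *175*, 1223–1250.
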